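# The Exact Price of Gossip in Decentralized Relaxed Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under classical smoothness, replacing a server by gossip multiplies the number of communication rounds by a network factor and leaves the exponent of the accuracy $\epsilon$ unchanged. We show that this fails under $(L_0,L_1)$-smoothness when gradient dissimilarity is unbounded, even if every local function and their average are relaxed smooth. A server finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds. Linear gossip methods, which include clipped and normalized gradient descent and gradient tracking, need $\Theta(\epsilon^{-3})$ rounds on networks with $O(1/\epsilon)$ agents. For decentralized gradient descent with the best nonnegative step sizes, two agents already force $\Theta(\epsilon^{-3})$. We then recover the exponent $2$ by wrapping gradients modulo a lattice before they are gossiped. Together with a lower bound for all randomized first-order methods, this determines the minimax number of rounds up to constants.

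## 1 Introduction

We study $N\ge2$ agents that communicate over a graph and seek a point with $\|\nabla F(x)\|\le\epsilon$, where

$$F(x)=\frac1N\sum_{i=1}^N f^i(x),\qquad x\in\mathbb R^d, \tag{1}$$

and only agent $i$ can evaluate the nonconvex function $f^i$. The $(L_0,L_1)$-smoothness condition [2] lets curvature grow linearly with the gradient norm. A server pays nothing for this freedom at high accuracy. If $F_0$ bounds the initial gap and $\epsilon\le L_0/L_1$, it needs $O(K)$ rounds [2, 3], where

$$K=L_0F_0/\epsilon^2 .$$

Jiang, Balu and Sarkar [1] raised the question of whether a network can do the same. Their Theorem 2 asserts an $O(K)$ bound for clipped decentralized gradient descent (DGD), with no bound on the gradients or their dissimilarity. They leave open the exact bounds for adaptive methods and the comparison with federated learning. Later positive results [4, 5] assume a dissimilarity bound on all of $\mathbb R^d$.

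We determine the cost of problem (1) without such a bound. Let $\chi$ be the inverse spectral gap and let $\delta_0$ bound the dissimilarity at the starting point only. The cost is governed by

$$\Lambda=1+\frac{L_1F_0}{\epsilon}+\ln\Big(1+\frac{L_1\delta_0}{L_0}\Big).$$

Reaching a stationary point may require travelling a distance of order $F_0/\epsilon$. Over that distance, local curvature can grow by a factor $e^{\Theta(\Lambda)}$ while it cancels in the average.

**Table 1.** Communication rounds for $\epsilon\le L_0/L_1$.

| Ref. | Methods | Extra assumption | Rounds |
|---|---|---|---|
| [2, 3] | with a server | none | $O(K)$ |
| [7, 8] | gossip | $L_1=0$ | $\tilde\Theta(K\sqrt\chi)$ |
| [4] | normalized tracking | dissimilarity $\le\delta$ everywhere† | $\tilde O(K\sqrt\chi\,(1+L_1\delta/L_0))$ |
| [1] | clipped DGD | none | $O(K)$, contradicted by Theorem 2 |
| **Theorem 2** | DGD, best step sizes | none | $\Theta(K\chi\Lambda)$‡ |
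| **Corollary 1** | linear gossip | none | $\Theta(K\min\{N,\sqrt\chi\,\Lambda\})$ |
| **Theorem 3** | unrestricted | none | $\Theta(K\sqrt\chi\min\{\ln N,\Lambda\})$ |

† In [4] this replaces our smoothness assumption on $F$. ‡ For $L_1>0$ and small $\epsilon$.

**Contributions.**

1. We find the complexity of linear gossip on every walk-regular network (Theorem 1). Its worst case is $\Theta(\sqrt\chi L_0L_1F_0^2/\epsilon^3)$ for small $\epsilon$. On a fixed network, the limiting cost per step is the number of distinct eigenvalues of the mixing matrix (Corollary 1).
2. We show that the best step-size rule for DGD needs $\Theta(\chi L_0L_1F_0^2/\epsilon^3)$ iterations, even with two agents (Theorem 2).
3. We give a nonlinear gossip method that needs $O(K\sqrt\chi\ln N)$ rounds, and we determine the minimax complexity of unrestricted methods (Theorem 3). With stochastic gradients, the method has linear speedup (Theorem 4).

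**Significance.** To our knowledge, these are the first tight bounds in which gossip changes the exponent of $\epsilon$. They show that no guarantee independent of $N$ can improve on $\epsilon^{-3}$. They also show that the usual way of building decentralized methods, from linear combinations, norm-based step sizes and a mixing matrix, loses a polynomial factor. On the exponential graph that factor is $N$ up to logarithms.

## 2 Related Work

**$(L_0,L_1)$-smooth optimization.** The condition is due to Zhang et al. [2], and Vankov et al. [3] give sharp centralized rates. After [1], Luo et al. [4] combined normalization, tracking and accelerated gossip under uniformly bounded dissimilarity. Bo and Wang [5] allow dissimilarity affine in $\|\nabla F\|$. Our Algorithm 1 is the method of [4] with a projection and different parameters.

**Lower bounds in decentralized optimization.** The standard proofs split a zero-chain [12] between distant agents [6, 7, 8, 13]. The closest work to ours concerns strongly convex problems whose local smoothness constant $M$ exceeds the global one $L$. Ye et al. [9] pay a factor logarithmic in $M/L$. Kovalev et al. [10] show with subdivided expanders that this is necessary, and Yarmoshik and Klimenko [11] treat time-varying graphs. We use the graphs of [10] in Theorem 3.

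Arguments based on distance cannot charge more than the diameter, $O(\sqrt\chi\ln N)$, per step. Theorem 1 charges up to order $N$. It uses a symmetry argument of the kind introduced by Angluin [14] for anonymous networks.

**Exact and modular averaging.** Polynomial filters average exactly once their degree reaches the number of nontrivial distinct eigenvalues [15]. Spanning trees remove the effect of heterogeneity when agents can route messages [16]. Inserting extra consensus steps into DGD is the idea of [17].

Modular arithmetic has been used to compress vectors that are close to each other [18, 19] and to hide inputs in consensus [20]. We use it for vectors that are arbitrarily far apart but have a small average.

## 3 Preliminaries and Problem Formulation

**Graph Theory.** The entry $\pi_{ij}\ge0$ of the mixing matrix $\Pi$ vanishes unless $i=j$ or $i$ and $j$ are neighbors.

**Assumption 1.** $\Pi$ is symmetric and doubly stochastic, with $\max\{|\lambda_2(\Pi)|,|\lambda_N(\Pi)|\}\le\sqrt\rho<1$. We write $\chi=1/(1-\sqrt\rho)$.

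We call $\Pi$ *walk-regular* if every power of $\Pi$ has a constant diagonal. This holds for rings, tori, hypercubes, exponential graphs and all other vertex-transitive weighted networks.

Let $\mathcal S$ be the set of distinct eigenvalues of $\Pi$ other than $1$. For $0<\nu<1$, define

$$\tau(\nu)=\min\{\deg p:\ p(1)=1,\ |p|\le\nu\text{ on }\mathcal S\}.$$

Powers of $p$, interpolation and Chebyshev polynomials give, for integers $k\ge1$,

$$\tau(\nu^k)\le k\,\tau(\nu),\qquad \tau(\nu)\le\min\big\{|\mathcal S|,\ \lceil\sqrt\chi\ln(2/\nu)\rceil\big\}. \tag{2}$$

**$(L_0,L_1)$-smoothness.** As in [1], a differentiable $f$ is $(L_0,L_1)$-smooth if

$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|\quad\text{whenever }\|y-x\|\le1/L_1. \tag{3}$$

**Assumption 2.** (a) $F$ is $(L_0,L_1)$-smooth and $F(0)-\inf F\le F_0$. (b) Every $f^i$ is $(L_0,L_1)$-smooth and $\|\nabla f^i(0)-\nabla F(0)\|\le\delta_0$.

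In [1], smoothness of $F$ is inferred from that of the $f^i$. That implication fails [4, Proposition 3], so we assume both. Our lower bounds hold even when $F$ is $L_0$-smooth in the classical sense, and they allow $\delta_0=0$.

The letters $c$ and $C$ denote positive absolute constants. Throughout, we suppose that $L_1\epsilon\le L_0$, that $K$ exceeds an absolute constant, and that $\delta_0\le\epsilon e^K$. All three conditions hold once $\epsilon$ is small enough.

**Classes of methods.** A *family* $X=(x^1,\dots,x^N)$ consists of one vector per agent. Its average is $\bar x$, and $(\Pi X)^i=\sum_j\pi_{ij}x^j$.

**Definition 1.** A *linear gossip method* starts with the zero family and stores further families through a finite sequence of the following operations.

- *Gradient.* Store $(\nabla f^i(x^i))_i$ for a stored $X$.
- *Combination.* Store $(\sum_a c^i_ax^i_a)_i$, where the $X_a$ are the stored families and $c^i=\Phi(\mathcal I,\mathcal I^i)$. Here $\mathcal I$ is the whole instance and history, and $\mathcal I^i$ consists of the numbers $\langle x^i_a,x^i_b\rangle$ and $f^i(x^i_a)$. The rule $\Phi$ is arbitrary, but it is the same at every agent.
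- *Round.* Store $\Pi X$ for every stored $X$.

Only rounds are charged. The method succeeds when a stored vector, or the average of a stored family, is $\epsilon$-stationary.

This class contains DGD, EXTRA and gradient tracking, with any momentum, local steps, Chebyshev acceleration, clipping or normalization. It includes step sizes that use global information, as in [1].

**Definition 2.** In an *unrestricted method*, agents know the network, share random bits, query values and gradients of their own functions, and send arbitrary messages to their neighbors in each round. At the end, candidate points are computed from the pooled states of all agents. The total number of queries and candidates may be any number independent of $d$. With probability at least $1/2$, some candidate must be $\epsilon$-stationary.

## 4 Deterministic Setting

All proofs are in Appendix A. Write $\operatorname{sgn}y=y/\|y\|$, with $\operatorname{sgn}0=0$, and set

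$$\eta=\frac{\epsilon}{8L_0},\quad n=\lceil22K\rceil,\quad G_0=\sqrt{2L_0F_0}+2L_1F_0,\quad M=\big(L_0+L_1(G_0+\delta_0)\big)e^{L_1n\eta}.$$

> **Algorithm 1** (Normalized tracking)
>
> Let $\nu=L_0/(8M)$ and $P=p(\Pi)$, where $p$ attains $\tau(\nu)$. Let $G(X)^i$ be $\nabla f^i$ evaluated at the projection of $x^i$ onto $\{\|x\|\le n\eta\}$.
>
> Start from $X_0=0$ and $Y_0=P^nG(X_0)$. For $k=0,\dots,n-1$, with $\operatorname{sgn}$ applied at each agent, set
> $$X_{k+1}=P(X_k-\eta\operatorname{sgn}Y_k),\qquad Y_{k+1}=P\big(Y_k+G(X_{k+1})-G(X_k)\big).$$

All our upper bounds rest on one descent estimate.

**Lemma 1.** *Let Assumption 2(a) hold, and let $x_0=0$ and $x_{k+1}=x_k-\frac\eta N\sum_i\operatorname{sgn}y^i_k$. Suppose that for every $k<n$, conditionally on $x_k$,*

$$\mathbb E\,\frac1N\sum_i\|y^i_k-\nabla F(x_k)\|\le\frac{\epsilon+\|\nabla F(x_k)\|}{8}.$$

*Then $\frac1n\sum_{k<n}\mathbb E\|\nabla F(x_k)\|\le\epsilon$.*

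All our lower bounds use one construction. Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given an integer $T$ and numbers $\beta\in[0,1]$ and $E_0\ge0$, let $E$ solve $E'=1+\beta E$ with $E(0)=E_0$. Put

$$B=E'(T)=(1+\beta E_0)e^{\beta T},\qquad U(s)=\int_s^\infty\big(1-\omega(t-2T)\big)dt,\qquad\theta(s)=\omega(s/T-1).$$

The variable is $x=(s,w,v_1,\dots,v_T)$, with $s\in\mathbb R$, $w\in\mathbb R^N$ and $v_j\in\mathbb R^{d'}$. Choose unit vectors $u^i\in\mathbb R^N$ with $\sum_iu^i=0$, unit vectors $e_j\in\mathbb R^{d'}$, and vectors $a^i_j$ with $\frac1N\sum_ia^i_j=e_j$. Define

$$\phi(v)=\frac{v}{\sqrt{1+\|v\|^2}},\qquad h_j=\langle e_j,\phi(v_j)\rangle,\qquad\Gamma_j=\omega(4h_j-1),\qquad\Gamma_0=1.$$

We say that *gate $j$ is closed* if $h_j\le1/4$. In that case $\Gamma_j$ and its gradient vanish. The local functions are

$$f^i(x)=U(s)+\tfrac12\|v\|^2+\theta(s)\zeta(w)H^i(v)+E(s)\langle u^i,w\rangle,\qquad H^i(v)=-\sum_{j=1}^T\Gamma_{j-1}\big(1+\langle a^i_j,\phi(v_j)\rangle\big). \tag{4}$$

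We use two types of instance.

- *Type I:* $\zeta\equiv1$ and $\|a^i_j\|\le48B$.
- *Type II:* $\zeta(w)=1-\omega(\|w\|^2/T)$ and $a^i_j=e_j$.

The ramp $U$ forces a long journey in $s$. The last term of $f^i$ cancels in $F$, but it makes the local gradients exponentially large by the end of the journey. Relaxed smoothness then allows each useful direction $e_j$ to be hidden inside local vectors $a^i_j$ of length about $B$.

**Lemma 2.** *There are $T,\beta,E_0$ and scales $\gamma,\ell>0$, depending only on $L_0,L_1,F_0,\delta_0,\epsilon$, such that $T=\Theta(K)$, $1+\ln B=\Theta(\Lambda)$, and the following hold for both types.*

*(a) The functions $\tilde f^i(x)=\gamma\ell f^i(x/\ell)$ satisfy Assumption 2, and their average $\tilde F$ is $L_0$-smooth.*

*(b) If gate $T$ is closed at $x$ and $\zeta(w)=1$, then $\|\nabla\tilde F(\ell x)\|>\epsilon$.*

*(c) $\|\nabla_wf^i(x)-E(s)u^i\|\le|E(s)|/2$ for all $x$.*

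**Theorem 1** (Linear gossip, deterministic). *Under Assumptions 1 and 2, Algorithm 1 achieves $\min_{k<n}\|\nabla F(\bar x_k)\|\le\epsilon$ in $O(K\tau(e^{-\Lambda}))$ rounds. For every walk-regular $\Pi$, there is an instance satisfying Assumption 2 on which every linear gossip method needs $\Omega(K\tau(e^{-\Lambda}))$ rounds.*

Thus a linear method must average to relative precision $e^{-\Theta(\Lambda)}$ afresh at each of $\Theta(K)$ steps. Neither memory nor local computation lets it share this work between steps.

**Corollary 1.** *(a) For $\chi\ge2$ and $N\ge3$, the worst-case complexity of linear gossip over networks with $N$ agents is $\Theta(K\min\{N,\sqrt\chi\,\Lambda\})$.*

*(b) Let $L_1>0$ and fix a walk-regular $\Pi$. For all sufficiently small $\epsilon$, the complexity is $\Theta(K|\mathcal S|)$.*

*(c) If $N$ is prime and $\Pi$ is circulant with rational entries and $D$ neighbors per agent, then $|\mathcal S|\ge(N-1)/D$.*

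Part (a) gives the rate $\epsilon^{-3}$ as soon as $N\ge\sqrt\chi\,\Lambda$. On a ring or a uniformly weighted complete graph, the two topologies tested in [1], we have $|\mathcal S|=O(\sqrt\chi)$, and the best linear method loses nothing. DGD itself suffers on every fixed walk-regular network with $\lambda_2\ge1/2$.

**Theorem 2** (DGD, deterministic). *Consider*

$$x^i_{k+1}=\sum_j\pi_{ij}x^j_k-\alpha_k\nabla f^i(x^i_k),\qquad x^i_0=0.$$

*Let $\Pi$ be walk-regular with $\lambda_2(\Pi)\ge1/2$. There is one instance satisfying Assumption 2 such that, for every sequence $\alpha_k\ge0$,*

$$\|\nabla F(\bar x_k)\|>\epsilon\qquad\text{for all }k\le cK\Lambda/(1-\lambda_2(\Pi)).$$

*Conversely, under Assumptions 1 and 2, some sequence $\alpha_k\ge0$ reaches $\|\nabla F(\bar x_k)\|\le\epsilon$ within $O\big(K\chi\,[\Lambda+\ln(NK(1+\delta_0/\epsilon))]\big)$ iterations.*

When $\lambda_2=\sqrt\rho$, $L_1>0$ and $\epsilon\to0$, both bounds have order $\chi L_0L_1F_0^2/\epsilon^3$. Hence Theorem 2 of [1] cannot hold as stated, and no other nonnegative step size repairs it. The gap lies in Lemma 2 there, which treats $\bar x_k$ as if it moved along $\nabla f^i(\bar x_k)$ for every $i$ at once.

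We now leave the linear class. Clipping makes local gradients bounded but changes their average. Reducing them modulo a lattice also makes them bounded, and it preserves the average up to a shift that can be removed.

Fix a lattice $\mathcal L\subset\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $2$ (Lemma 5). Let $[z]_t$ denote a point of $t\mathcal L$ nearest to $z$.

> **Algorithm 2** (Wrapped averaging)
>
> Input: a vector $g^i$ at agent $i$, a common range $b>0$ and a common integer $m\ge1$. Put $\Delta=b/(2m)$ and $\nu=1/(50mN^{5/2})$.
>
> 1. Set $q^i=[g^i]_\Delta$ and $z^i=q^i-[q^i]_{5Nb}$.
> 2. Compute $\tilde Z=p(\Pi)Z$, where $p$ attains $\tau(\nu)$.
> 3. Set $\hat z^i=[\tilde z^i]_{\Delta/N}$ and output $\hat z^i-[\hat z^i]_{5b}$.

**Lemma 3.** *If $\|\bar g\|\le b$, then all agents output the same vector $\hat g$, and $\|\hat g-\bar g\|\le b/m$. The procedure takes $O(\sqrt\chi\ln(mN))$ rounds, however large the individual $g^i$ are.*

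Exact agreement is essential here, because a tiny difference between two iterates would be amplified by the local curvature. In the next algorithm $\sigma$ is the noise level, which is $0$ in this section.

> **Algorithm 3** (Wrapped normalized descent)
>
> Put $m=\lceil128(1+\sigma/\epsilon)\rceil$, $x_{-n}=0$ and $b_{-n}=\epsilon+\sigma+G_0$. For $k=-n,\dots,n-1$, every agent does the following.
>
> 1. Compute its local gradient $g^i_k$ at $x_k$.
> 2. Obtain $\hat g_k$ from Algorithm 2 with parameters $b_k$ and $m$.
> 3. Set $b_{k+1}=2(\epsilon+2\sigma+\|\hat g_k\|+b_k/128)$.
> 4. Set $x_{k+1}=x_k$ if $k<0$, and $x_{k+1}=x_k-\eta\operatorname{sgn}\hat g_k$ otherwise.

**Theorem 3** (Unrestricted, deterministic). *Under Assumptions 1 and 2(a), with differentiable $f^i$, Algorithm 3 achieves $\min_{0\le k<n}\|\nabla F(x_k)\|\le\epsilon$ in $O(K\sqrt\chi\ln N)$ rounds.*

*Now let $N\ge\chi\ge C$. Under Assumptions 1 and 2, the worst-case complexity of unrestricted methods over networks with at most $N$ agents is*

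$$\Theta\big(K\sqrt\chi\,\min\{\ln N,\Lambda\}\big).$$

As an example, let $N$ be prime and $J=\lceil\log_2N\rceil$. In the exponential graph, agent $i$ keeps weight $1/2$ and gives weight $1/(4J)$ to each of $i\pm2^j \bmod N$, for $0\le j<J$. For every $k\not\equiv0$, repeated doubling gives some $j<J$ with $\cos(2\pi2^jk/N)\le0$, so we may take $\chi=2J$. For $L_1>0$ and small $\epsilon$, Corollary 1 shows that every linear gossip method needs $\Omega(KN/\ln N)$ rounds on this network. Algorithm 3 uses the same matrix and needs $O(K\ln^{3/2}N)$.

Algorithm 3 uses no agent labels or routing. Its gossip step only has to preserve the average and contract disagreement. It therefore also works for time-varying matrices satisfying Assumption 1, with plain gossip and with $\chi$ in place of $\sqrt\chi$.

## 5 Stochastic Setting

Now let $f^i(x)=\mathbb E_{\xi\sim\mathcal D_i}\mathcal F^i(x;\xi)$. We keep the noise condition of [1] and drop the dissimilarity bound that accompanies it there.

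**Assumption 3.** Samples are independent, stochastic gradients are unbiased, and $\|\nabla\mathcal F^i(x;\xi)-\nabla f^i(x)\|\le\sigma$ almost surely.

**Theorem 4** (Nonconvex, stochastic). *Let Assumptions 1, 2(a) and 3 hold. Run Algorithm 3 with mini-batches of size $S=\max\{1,\lceil256\sigma^2/(N\epsilon^2)\rceil\}$. Then all agents hold the same iterates, and $\frac1n\sum_{k=0}^{n-1}\mathbb E\|\nabla F(x_k)\|\le\epsilon$. The numbers of samples per agent and of rounds are, respectively,*

$$O\Big(\frac{L_0F_0\sigma^2}{N\epsilon^4}+\frac{L_0F_0}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(\frac{L_0F_0}{\epsilon^2}\sqrt\chi\,\ln\big(N(1+\sigma/\epsilon)\big)\Big).$$

Neither bound contains any measure of heterogeneity. A noiseless oracle satisfies Assumption 3, so the lower bounds of Section 4 remain valid here.

**Limitations.** Our results concern nonconvex problems with $\epsilon\le L_0/L_1$, and the lower bounds use high dimension. The hard local functions are unbounded below, as the assumptions of [1] permit. For convex $f^i$ one has $\nabla^2f^i\preceq N\nabla^2F$, which rules out exponential cancellation on small networks. Definition 1 excludes coordinate-wise rules and agent labels.

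Wrapping needs the value of $N$, and the lattice of Lemma 5 comes with no efficient rounding procedure. Taking $\mathcal L=\mathbb Z^d$ and dividing $\Delta$ and $\nu$ by $d$ makes rounding coordinate-wise, at the price of replacing $\ln N$ by $\ln(Nd)$. We do not claim that the dependence on $\sigma$ is optimal, and we report no experiments.

## 6 Conclusion and Impact Statement

Under relaxed smoothness with unbounded dissimilarity, a step that costs a server one round costs $\chi\Lambda$ rounds for DGD, $\min\{N,\sqrt\chi\Lambda\}$ for the best linear gossip method, and $\sqrt\chi\min\{\ln N,\Lambda\}$ for the best unrestricted method. Since $\Lambda$ grows like $1/\epsilon$, these costs can differ by polynomial factors. For algorithm design, this means that better clipping or tracking rules cannot recover the centralized rate, whereas a change in how messages are encoded can. The work is theoretical and has no direct societal impact.

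## A Technical Appendices and Supplementary Material

### A.1 Additional analysis in Section 4

For a family $X$, write $|X|=(\frac1N\sum_i\|x^i\|^2)^{1/2}$ and $X^\perp=(x^i-\bar x)_i$. If $p$ attains $\tau(\nu)$, then $p(\Pi)$ preserves averages and $|(p(\Pi)X)^\perp|\le\nu|X^\perp|$.

#### A.1.1 Proof of Lemma 1

Let $g=\nabla F(x_k)$. For every $y$ we have $\langle g,\operatorname{sgn}y\rangle\ge\|g\|-2\|y-g\|$. The step has length at most $\eta$. Since $L_1\eta\le1/8$,

$$(L_0+L_1\|g\|)\eta\le(\epsilon+\|g\|)/8. \tag{5}$$

Integrating (3) along the step gives, conditionally on $x_k$,

$$\mathbb EF(x_{k+1})\le F(x_k)-\eta\Big(\|g\|-\frac{\epsilon+\|g\|}4-\frac{\epsilon+\|g\|}{16}\Big)=F(x_k)-\frac\eta{16}\big(11\|g\|-5\epsilon\big).$$

Summing over $k$ yields $\frac{11}n\sum_k\mathbb E\|\nabla F(x_k)\|\le5\epsilon+128K\epsilon/n\le11\epsilon$. ∎

#### A.1.2 Proof of Lemma 2

**Initial data.** Averaging (4) gives

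$$F=U(s)+\tfrac12\|v\|^2+\theta(s)\zeta(w)H(v),\qquad H=-\sum_j\Gamma_{j-1}(1+h_j)\in[-2T,0].$$

Since $U\ge0$ and $U(0)\le2T+1$, we get $F(0)-\inf F\le5T$. Also $\|\nabla f^i(0)-\nabla F(0)\|=E_0$.

**Smoothness.** Let $A=\max_{i,j}\|a^i_j\|$, so that $1\le A\le48B$. The map $\phi$ and its first two derivatives are bounded independently of the dimension. Each summand of $H^i$ involves only two consecutive blocks. Treating even and odd summands separately gives

$$|H^i|\le CAT,\qquad\|\nabla H^i\|\le CA\sqrt T,\qquad\|\nabla^2H^i\|\le CA.$$

The factor $\theta\zeta$ has gradient norm at most $C/\sqrt T$. Its Hessian norm and its $s$-derivative are at most $C/T$. Hence $W^i=\theta\zeta H^i$ satisfies $\|\nabla^2W^i\|+|\partial_sW^i|\le CA$. The same computation for $H$ gives $\|\nabla^2F\|\le C$.

The function $W^i$ and its derivatives vanish for $s\le T$. For $s\ge T$ we have $A\le48E'(s)$. Since $E'>0$, it follows that everywhere

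$$\|\nabla^2W^i\|+|\partial_sW^i|\le CE'(s). \tag{6}$$

In type I, $\nabla_wW^i=0$. In type II, $\|\nabla_wW^i\|\le C\sqrt T$, while $E(s)\ge T$ for $s\ge T$. This proves (c) for large $T$. Consequently $|E(s)|\le2\|\nabla f^i\|$, and so

$$E'(s)=1+\beta E(s)\le1+2\beta\|\nabla f^i\|. \tag{7}$$

Because $E''=\beta E'$, the last term of $f^i$ has Hessian norm at most $E'+\beta|E'\langle u^i,w\rangle|$. Moreover, $E'\langle u^i,w\rangle=\partial_sf^i-U'-\partial_sW^i$. Combining this with (6), (7) and $\beta\le1$, we obtain an absolute constant $C_1$ such that

$$\|\nabla^2f^i\|\le C_1(1+\beta\|\nabla f^i\|),\qquad\|\nabla^2F\|\le C_1.$$

**Large gradient.** Suppose that gate $T$ is closed and $\zeta(w)=1$. If $s\le2T$, then $\partial_sF=-1+\theta'(s)H\le-1$.

If $s>2T$, let $j$ be the first index with $h_j\le1/2$. Then $\Gamma_{j-1}=1$. With $y=\langle e_j,v_j\rangle$ and $r=\sqrt{1+\|v_j\|^2}$,

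$$\nabla_{v_j}F=v_j-\kappa\Big(\frac{e_j}r-\frac{yv_j}{r^3}\Big),\qquad\kappa=1+4\omega'(4h_j-1)(1+h_{j+1})\in[1,C],$$

where $\kappa=1$ if $j=T$. This vector can vanish only if $v_j=ye_j$ and $y(1+y^2)^{3/2}=\kappa$. But then $h_j\le1/2$ gives $y\le1/\sqrt3$, so $y(1+y^2)^{3/2}\le8/9<\kappa$. Thus it never vanishes.

Its norm is a continuous function of $(y,\|v_j\|,\kappa)$ and is at least $\|v_j\|-C$. By compactness, $\|\nabla F\|\ge c_0$ for an absolute constant $c_0\in(0,1]$.

**Scaling.** Take

$$\gamma=\frac{2\epsilon}{c_0},\quad\ell=\frac{2C_1\gamma}{L_0},\quad\beta=\frac{L_1\epsilon}{L_0},\quad E_0=\frac{\delta_0}\gamma,\quad T=\Big\lfloor\frac{F_0}{5\gamma\ell}\Big\rfloor.$$

This gives (b), the required initial gap and dissimilarity, and $\|\nabla^2\tilde F\|\le L_0/2$. It also gives $\|\nabla^2\tilde f^i\|\le\frac12(L_0+L_1\|\nabla\tilde f^i\|)$. Grönwall's inequality then yields (3), because $e^{t/2}-1\le t$ on $[0,1]$.

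Finally, $T=\Theta(K)$, $\beta T=\Theta(L_1F_0/\epsilon)$ and $\beta E_0=\Theta(L_1\delta_0/L_0)$. Hence $1+\ln B=\Theta(\Lambda)$. ∎

All classes of methods that we consider are invariant under this scaling. The lower bounds below therefore work directly with (4).

#### A.1.3 Proof of Theorem 1

**Upper bound.** Projection and normalization multiply a vector by a function of its norm, so Algorithm 1 is a linear gossip method. By Lemma 4, each $G(X)^i$ is an $M$-Lipschitz function of $x^i$.

Since $\nu\le1/8$, induction gives $|X_k^\perp|\le2\nu\eta$, and therefore $|X_{k+1}-X_k|\le2\eta$. Next,

$$|Y_0^\perp|\le8^{-n}\delta_0\le\epsilon/16,\qquad|Y_{k+1}^\perp|\le\nu\big(|Y_k^\perp|+2M\eta\big).$$

So $|Y_k^\perp|\le4\nu M\eta=\epsilon/16$ for all $k$.

The average $\bar y_k$ equals the average of $G(X_k)$, and $\|\bar x_k\|\le n\eta$. Hence $\|\bar y_k-\nabla F(\bar x_k)\|\le M|X_k^\perp|\le\epsilon/32$. Lemma 1 now applies to $\bar x_k$.

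The algorithm uses $3n\tau(\nu)$ rounds. Lemma 4 gives $\ln(1/\nu)\le C\Lambda$, so by (2) this is $O(K\tau(e^{-\Lambda}))$.

**Lower bound, step 1: a measure on the spectrum.** Put $t=\tau(1/(8B))\ge1$. Since $t\le|\mathcal S|$, the quantity $\max_{\mathcal S}|p|$ is a norm on polynomials of degree less than $t$. By the definition of $t$, the functional $p\mapsto p(1)$ has norm at most $8B$ on this space.

The Hahn–Banach theorem gives numbers $c_\lambda$ with $p(1)=\sum_{\lambda\in\mathcal S}c_\lambda p(\lambda)$ and $\sum|c_\lambda|\le8B$. Let $\mu_\lambda=|c_\lambda|/\sum_{\lambda'}|c_{\lambda'}|$. By Cauchy–Schwarz,

$$|p(1)|\le8B\Big(\sum_\lambda\mu_\lambda p(\lambda)^2\Big)^{1/2}\qquad\text{whenever }\deg p<t. \tag{8}$$

**Step 2: the instance.** Each spectral projector $P_\lambda$ of $\Pi$ is a polynomial in $\Pi$. It therefore has a constant diagonal, and all its columns have the same nonzero norm. Let $u^i_\lambda$ be its normalized $i$-th column. For each $i$, the vectors $(u^i_\lambda)_{\lambda\in\mathcal S}$ are orthonormal, and

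$$\sum_iu^i_\lambda=0,\qquad\sum_l\pi_{il}u^l_\lambda=\lambda u^i_\lambda. \tag{9}$$

For a polynomial $p$, define

$$u^i[p]=\sum_\lambda\sqrt{\mu_\lambda}\,p(\lambda)u^i_\lambda,\qquad V^i[p]=\big(p(1),\,32B\,u^i[p]\big)\in\mathbb R^{N+1}.$$

Take the type I instance with $u^i=u^i[1]$, $a^i_j=V^i[1]$ and $e_j=(1,0)$. Note that $e_j=V^i[p_*]$, where $p_*(1)=1$ and $p_*$ vanishes on $\mathcal S$.

By (8), $\|V^i[p]\|\ge4|p(1)|$ when $\deg p<t$. Consequently,

$$\text{gate }j\text{ is closed at }v_j=V^i[p]\text{ whenever }\deg p<t. \tag{10}$$

**Step 3: symmetry.** Call a family *symmetric* if

$$x^i=(s,u^i[p_0],V^i[p_1],\dots,V^i[p_T])$$

with $s,p_0,\dots,p_T$ independent of $i$. The inner products $\langle u^i[p],u^i[q]\rangle$ and $\langle V^i[p],V^i[q]\rangle$ do not depend on $i$. So if all stored families are symmetric, then $\mathcal I^i$ is the same at every agent, and a combination is again symmetric. By (9), applying $\Pi$ multiplies each polynomial by its variable.

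For gradients, we have $\nabla_wf^i=E(s)u^i[1]$, and $\partial_sf^i$ does not depend on $i$. Also

$$\nabla_{v_j}f^i=v_j-\theta(s)D\phi(v_j)\Big[\Gamma_{j-1}a^i_j+4\omega'(4h_j-1)\big(1+\langle a^i_{j+1},\phi(v_{j+1})\rangle\big)e_j\Big],$$

with the last term absent for $j=T$. Here $D\phi(v)a=a/r-\langle a,v\rangle v/r^3$ and $r=\sqrt{1+\|v\|^2}$.

Thus $\nabla_{v_j}f^i$ is a combination of $V^i[p_j]$, $V^i[1]$ and $V^i[p_*]$, with coefficients independent of $i$. The coefficient of $V^i[1]$ vanishes if gate $j-1$ is closed. The coefficient of $V^i[p_*]$ vanishes if gate $j$ is closed. In particular, every stored family is symmetric.

**Step 4: counting degrees.** We claim that after $r$ rounds, every stored family has a representation with

$$\deg p_j\le r-(j-1)t\qquad\text{for every }j\ge1\text{ with }r<jt,$$

where a negative bound means $p_j=0$.

The claim holds at the start and is preserved by combinations and rounds. Consider a gradient operation and an index $j$ with $r<jt$. By (10), gate $j$ is closed, so $p_*$ does not enter block $j$. If $r<(j-1)t$, then gate $j-1$ is also closed and block $j$ stays zero. Otherwise the constant polynomial satisfies the degree bound. This proves the claim.

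It follows that for $r<(T-1)t$, every stored vector and every average has $v_T=0$. By Lemma 2(b), none of them is $\epsilon$-stationary. Finally, $\Lambda\le C\ln(8B)$, so (2) gives $\tau(e^{-\Lambda})\le Ct$. ∎

#### A.1.4 Proof of Corollary 1

(a) The upper bound follows from (2). For the lower bound, let $\lambda=\sqrt\rho\ge1/2$, let $\Pi_{\rm ring}$ be the simple random walk on the $N$-cycle, and put

$$\Pi=\lambda\Pi_{\rm ring}+(1-\lambda)\mathbf 1\mathbf 1^\top/N.$$

This matrix is circulant, and $\mathcal S=\{\lambda\cos(2\pi k/N):0<k<N\}$.

Let $p$ attain $t=\tau(e^{-\Lambda})$, and suppose that $t\le N/(4\pi)$. The function $g(\vartheta)=p(\lambda\cos\vartheta)$ is a trigonometric polynomial of degree $t$. Every angle lies within $2\pi/N$ of a point where $|g|\le e^{-\Lambda}$. Bernstein's inequality $\|g'\|_\infty\le t\|g\|_\infty$ therefore gives $\|g\|_\infty\le2e^{-\Lambda}$. By the extremal property of Chebyshev polynomials,

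$$1=p(1)\le2e^{-\Lambda}\cosh\big(t\operatorname{arcosh}(1/\lambda)\big)\le2e^{-\Lambda+2t/\sqrt\chi}.$$

So $t\ge\sqrt\chi(\Lambda-\ln2)/2$. In all cases $t\ge c\min\{N,\sqrt\chi\Lambda\}$, and Theorem 1 applies.

(b) On polynomials of degree less than $|\mathcal S|$, the functional $p\mapsto p(1)$ is bounded in the norm $\max_{\mathcal S}|p|$. Hence $\tau(\nu)=|\mathcal S|$ for small $\nu$. Since $\Lambda\to\infty$ as $\epsilon\to0$, the claim follows.

(c) Let $z=e^{2\pi\mathrm i/N}$, and let $\mathcal N$ be the set of the $D$ nonzero offsets. The nontrivial eigenvalues are $\pi_{00}+\sum_{r\in\mathcal N}\pi_{0r}z^{kr}$ for $0<k<N$. The numbers $z,\dots,z^{N-1}$ are linearly independent over $\mathbb Q$. So $k$ and $k'$ give the same eigenvalue only if $k\mathcal N=k'\mathcal N$ modulo $N$. Fixing $r\in\mathcal N$, this forces $k'r\in k\mathcal N$, which leaves at most $D$ values of $k'$. ∎

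#### A.1.5 Proof of Theorem 2

**Lower bound.** Let $\lambda=\lambda_2(\Pi)$. Take the type II instance with $d'=1$, $e_j=1$ and $u^i=u^i_\lambda$ from (9). By induction, the iterates have the form $x^i_k=(s_k,-\xi_ku^i,v^{(k)})$, where

$$\begin{aligned}
s_{k+1}&=s_k-\alpha_k\big(U'+\theta'\zeta H-E'\xi_k\big),\\
\xi_{k+1}&=\lambda\xi_k+\alpha_kD_k,\\
v^{(k+1)}&=(1-\alpha_k)v^{(k)}-\alpha_k\theta\zeta\nabla H .
\end{aligned}$$

All functions are evaluated at the current iterate. By Lemma 2(c), $|D_k-E(s_k)|\le|E(s_k)|/2$. We have $U'\le0$, $H\le0$, $E'>0$, and $E\ge0$ on $[0,\infty)$. A second induction therefore shows that $s_k$ is nondecreasing and $\xi_k\ge0$.

Let $k_0$ be the first time with $s_k\ge T$. Up to that time $v^{(k)}=0$, and if there is no such time we are done. For $k\ge k_0$ we have $D_k\ge E(T)/2$.

Put $Z=E(T)/\sqrt T$. Since $E(T)\ge(E_0+T)e^{\beta T/2}$, we have $Z^2\ge(E_0+T)e^{\beta T}\ge\max\{T,B\}$. Divide the steps from $k_0$ onwards into windows of length

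$$b=\Big\lceil\frac{\ln Z}{2\ln(1/\lambda)}\Big\rceil\ge\frac{c\Lambda}{1-\lambda}.$$

We claim that if coordinates $j,\dots,T$ of $v$ vanish at the start $k_1$ of a window, then coordinates $j+1,\dots,T$ vanish throughout it and at the start of the next one.

Call step $k$ *active* if $\xi_k<\sqrt T$. An inactive step has $\zeta=0$ and only rescales $v$, so we may assume that the window contains an active step. Let $k$ be the last one. Since $\lambda^{b-1}\ge Z^{-1/2}$,

$$\sqrt T>\xi_k\ge Z^{-1/2}\,\frac{E(T)}2\sum_{l=k_1}^{k-1}\alpha_l,\qquad\text{so}\qquad\sum_{l=k_1}^{k-1}\alpha_l\le2Z^{-1/2}\le2T^{-1/4}.$$

For large $T$ these step sizes are at most $1$. The partial derivatives of $H$ are bounded by $C$, so $|v_j|\le2CT^{-1/4}\le1/4$ at times $k_1,\dots,k$. Gate $j$ is therefore closed at each of these steps, and the later coordinates stay zero. The remaining steps of the window are inactive. This proves the claim.

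Hence $v_T=0$ for at least $(T-1)b$ steps. The average iterate has $w=0$, so Lemma 2(b) applies.

**Upper bound.** We use at most $n$ cycles, each consisting of one positive step followed by zero steps. Suppose that a cycle starts with $\|\nabla F(\bar x)\|>\epsilon$ and $\max_i\|x^i-\bar x\|\le\epsilon/(8M)$, which is at most $\eta$. Each earlier cycle will have moved the average by $\eta$, so all $x^i$ lie in the ball of Lemma 4.

Then $\bar g=\frac1N\sum_i\nabla f^i(x^i)$ is within $\epsilon/8$ of $\nabla F(\bar x)$. Take $\alpha=\eta/\|\bar g\|\le1/L_0$, which moves the average by $-\eta\operatorname{sgn}\bar g$. After this step,

$$|X^\perp|\le\frac\epsilon{8M}+\frac{G_0+\delta_0+Mn\eta}{L_0}.$$

Each zero step contracts $|X^\perp|$ by $\sqrt\rho$, and $\max_i\|x^i-\bar x\|\le\sqrt N|X^\perp|$. By Lemma 4, $O(\chi[\Lambda+\ln(NK(1+\delta_0/\epsilon))])$ zero steps restore the bound $\epsilon/(8M)$. Lemma 1, with $y^i=\bar g$, shows that the $n$ cycles cannot all start with $\|\nabla F(\bar x)\|>\epsilon$. ∎

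#### A.1.6 Proof of Lemma 3

The covering bound gives $\|\bar q-\bar g\|\le2\Delta=b/m$, so $\|\bar q\|\le2b$. Since $5b=10m\Delta$, each $z^i$ lies in $\Delta\mathcal L$ and has norm at most $20Nm\Delta$. Moreover,

$$\bar z\in(\Delta/N)\mathcal L,\qquad\bar z-\bar q\in5b\,\mathcal L .$$

After gossip,

$$\|\tilde z^i-\bar z\|\le\sqrt N\,\nu\cdot20Nm\Delta<\frac{\Delta}{2N}.$$

Thus $\hat z^i=\bar z$ at every agent. As $\|\bar q\|<5b/2$, the unique point of $5b\mathcal L$ nearest to $\bar z$ is $\bar z-\bar q$. Every agent therefore outputs $\bar q$. The number of rounds follows from (2). ∎

#### A.1.7 Proof of Theorem 3

The guarantee for Algorithm 3 is Theorem 4 with $\sigma=0$. The better of Algorithms 1 and 3 gives the minimax upper bound. It remains to prove the lower bound.

**Step 1: two distant sets.** Suppose that a network with $N'$ agents contains sets $A_0$ and $A_1$ at distance $D\ge1$, each of size at least $N'/(48B)$. Write $A_j$ for $A_{j\bmod2}$. We show that $(T-1)D$ rounds are needed.

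Let $e_1,\dots,e_T$ be independent uniform unit vectors in $\mathbb R^{d'}$. Take the type I instance with $a^i_j=(N'/|A_j|)e_j$ for $i\in A_j$ and $a^i_j=0$ otherwise. Let the $u^i$ be the vertices of a regular simplex. Put

$$t_j(i)=(j-1)D+\operatorname{dist}(i,A_j).$$

Define a *modified run* as follows. When agent $i$ makes a query after $r$ rounds, answer it with $\Gamma_j$ replaced by $0$ for every $j\ge1$ with $r<t_j(i)$.

In this run, the state of agent $i$ does not depend on $e_j$ while $r<t_j(i)$. We check this by induction on $r$.

- The function $f^i$ involves $e_j$ through $\Gamma_j$, which has been removed.
- If $i\in A_j$, it also involves $e_j$ through a term multiplied by $\Gamma_{j-1}$. In that case $j\ge2$ and $r<(j-1)D\le t_{j-1}(i)$, so this term has been removed too.
- Every message received from a neighbor $i'$ was formed after at most $r-1<t_j(i')$ rounds.

So whenever $\Gamma_j$ is removed at a query, that query is independent of $e_j$. Then $\mathbb Eh_j^2\le1/d'$, and gate $j$ is closed there with probability at least $1-16/d'$. If fewer than $(T-1)D$ rounds are used, all candidates are likewise independent of $e_T$.

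Let $Q$ bound the number of queries and candidates. With probability at least $1-16QT/d'$, every removed gate is closed at its query, and gate $T$ is closed at every candidate. On this event the modified answers are the true answers, so the two runs coincide. By Lemma 2(b), the method fails. Taking $d'=64QT$, we find a fixed instance on which it fails with probability at least $3/4$.

**Step 2: the network.** For every $k\ge2$ there is an $8$-regular multigraph on $k^2$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ [21, Theorem 8.2]. Following [10], replace each edge by a path of length $l\ge3$. The resulting graph has $N'\le4k^2l$ vertices.

Let $g$ be an eigenfunction of its simple random walk with eigenvalue $\cos\vartheta$, where $0<\vartheta<\pi/l$. At position $t$ on the path from $a$ to $b$, it equals

$$\frac{g(a)\sin((l-t)\vartheta)+g(b)\sin(t\vartheta)}{\sin(l\vartheta)}.$$

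Substituting this into the eigenvalue equation at $a$ shows that the restriction of $g$ is an eigenfunction of the original walk, with eigenvalue $\cos(l\vartheta)<1$. Hence $\cos(l\vartheta)\le5\sqrt2/8$, and the subdivided walk has spectral gap at least $c/l^2$.

All degrees lie between $2$ and $8$. So, with $\mathsf L$ the graph Laplacian, the matrix $\Pi=I-\mathsf L/16$ is positive semidefinite and has gap at least $c/l^2$. Choose

$$l=\lfloor c'\sqrt\chi\rfloor,\qquad k=\max\big\{2,\lfloor\min\{B,\sqrt N\}^{1/2}\rfloor\big\},$$

with $c'\le1/4$ small enough that Assumption 1 holds. Since $N\ge\chi\ge C$, we have $l\ge3$ and $N'\le N$.

The original graph has two vertices at distance at least $\max\{1,\log_9k^2\}$. Let $A_0$ and $A_1$ be the balls of radius $\lfloor l/3\rfloor$ around them in the subdivided graph. Then $N'/|A_j|\le12k^2\le48B$, and

$$D\ge\frac l3\log_9k^2\ge c\sqrt\chi\,\min\{\ln N,\Lambda\}.$$

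Step 1 completes the proof. ∎

### A.2 Additional analysis in Section 5

#### A.2.1 Proof of Theorem 4

Put $\kappa_k=\epsilon+\sigma+\|\nabla F(x_k)\|$. By (3) and (5), $|\kappa_{k+1}-\kappa_k|\le\kappa_k/8$. By Lemma 4, $\kappa_{-n}\le b_{-n}\le5K\kappa_{-n}$.

Suppose that all agents share $x_k$ and $b_k$, and that $b_k\ge\kappa_k$. Then $\|\bar g_k\|\le b_k$ almost surely. By Lemma 3, the agents share $\hat g_k$, and $\|\hat g_k-\nabla F(x_k)\|\le\sigma+b_k/128$. Hence

$$2\kappa_k\le b_{k+1}\le6\kappa_k+b_k/32. \tag{11}$$

In particular $b_{k+1}\ge\kappa_{k+1}$, so the supposition holds for all $k$.

During the first $n$ iterations $\kappa_k$ is constant, and (11) gives $b_0\le(7+5K\cdot32^{-n})\kappa_0\le8\kappa_0$. If $b_k\le8\kappa_k$, then $b_{k+1}\le6.25\,\kappa_k\le8\kappa_{k+1}$. So for every $k\ge0$,

$$\|\hat g_k-\bar g_k\|\le\frac{8\kappa_k}{128(1+\sigma/\epsilon)}\le\frac{\epsilon+\|\nabla F(x_k)\|}{16}.$$

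By independence of the samples, $\mathbb E[\|\bar g_k-\nabla F(x_k)\|\mid x_k]\le\sigma/\sqrt{NS}\le\epsilon/16$. Lemma 1 now applies with $y^i_k=\hat g_k$.

There are $2n$ iterations. Each uses $S$ samples per agent and $O(\sqrt\chi\ln(mN))$ rounds. ∎

### A.3 Auxiliary Theoretical Analysis

**Lemma 4.** *Under Assumption 2(a), $\|\nabla F(0)\|\le G_0\le4K\epsilon$. Under Assumption 2, each $\nabla f^i$ is $M$-Lipschitz on $\{\|x\|\le n\eta\}$, and $\ln(M/L_0)\le C\Lambda$.*

*Proof.* Let $g=\nabla F(0)$ and $z=L_0+L_1\|g\|$. The step $-g/z$ has length at most $1/L_1$, so by (3) it decreases $F$ by at least $\|g\|^2/(2z)$. Thus $\|g\|^2\le2F_0z$, which gives $\|g\|\le G_0$. From $L_1\epsilon\le L_0$ we get $G_0\le(\sqrt{2K}+2K)\epsilon\le4K\epsilon$ and $L_1G_0/L_0\le4\Lambda$.

By (3), along a segment of length $t\le1/L_1$, the quantity $L_0+L_1\|\nabla f^i\|$ grows by a factor of at most $1+L_1t$. It is therefore at most $M$ on the ball. Subdividing segments gives the Lipschitz bound. The estimate for $\ln(M/L_0)$ follows from $L_1n\eta\le3L_1F_0/\epsilon$. ∎

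The last lemma is a standard form of an argument of Rogers [22].

**Lemma 5.** *For every $d$, there is a lattice in $\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $2$.*

*Proof.* Start from $\mathcal L=\mathbb Z^d$, and suppose that its covering radius $R$ exceeds $2$. Take a point at distance $R$ from $\mathcal L$. It lies within $R/2$ of some $z\in\frac12\mathcal L$, so $\operatorname{dist}(z,\mathcal L)\ge R/2>1$. Then $\mathcal L\cup(z+\mathcal L)$ is a lattice with minimum distance at least $1$ and half the covolume. Repeat with this lattice. The covolume cannot fall below the volume of a ball of radius $1/2$, so the process stops. ∎
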